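# The Constant-Factor Threshold for Chance-Constrained Submodular Problems with Bounded Equal-Mean Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constraint requires the random weight of a solution to exceed a budget $B$ with probability at most $\alpha$. Yan et al. (ECAI 2023) analyzed greedy maximization of monotone submodular functions under such a constraint, for uniform weights with expectation one and different dispersions. We determine how far constant-factor guarantees of this kind extend.

Let the weights be independent, with expectation one and values in $[0,B^\gamma]$, and let $\exp(-B^\lambda)\le\alpha\le1/2$, for fixed $0<\gamma\le1$ and $\lambda>0$. Neither $B$ nor $\alpha$ may be relaxed. Assuming $\mathrm P\ne\mathrm{NP}$, a constant ratio is achievable in polynomial time if and only if $2\gamma+\min\{1,\lambda\}\le2$. Strictly below this threshold, a greedy algorithm attains $1-1/e-o(1)$ as $B\to\infty$. Above it, the same algorithm attains $\Omega(B^{1-2\gamma})$, and our main lower bound shows that this exponent is optimal, even for the objective $f(S)=|S|$.

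For fixed $\alpha\le 1/2$ and $B\to\infty$, we also find the exact ratio of the two surrogate-guided greedy algorithms of Yan et al. It contradicts the guarantee stated for one of them, and for both when $\alpha\le0.1$.

## 1 Introduction

When the costs in an optimization problem are random, a solution that fits the budget on average may still exceed it too often. A *chance constraint* bounds the probability of this event. The bound is often a safety requirement, so it matters what can be achieved when it must hold exactly.

*Submodular functions* model diminishing returns. For monotone functions under a cardinality constraint, the greedy algorithm has ratio $1-1/e$ [14], which is optimal unless $\mathrm P=\mathrm{NP}$ [8]. Chen and Maehara [4] introduced the chance-constrained version and gave an algorithm that relaxes both the budget and the probability. Doerr et al. [7] kept the constraint exact by using surrogates based on tail inequalities, for uniform weights with a common dispersion. Evolutionary algorithms have been analyzed in the same setting [16]. Yan et al. [18] fixed every expectation to one and let the dispersions vary. They stated the ratios $(1/2-o(1))(1-1/e)$ for a generalized greedy algorithm (GGA) and $1/2-o(1)$ for a generalized greedy+Max algorithm (GGMA), and proposed other distributions as a next step.

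More is known for linear objectives. Kleinberg, Rabani and Tardos [12] lose a factor $O(\log(1/\alpha))$, without relaxation, when each weight has one nonzero value. Approximation schemes for broad classes of distributions relax both parameters [3, 13] or only the probability [5, 6]. Computing the violation probability is #P-hard [12]. For the optimization problem, however, De [5] reported knowing no hardness beyond that of deterministic knapsack.

In this paper, the weights are independent with expectation one and values in $[0,\Delta]$, and the shapes of their distributions may differ. We compare with the true chance-constrained optimum. For $\Delta\le B^\gamma$ and $\exp(-B^\lambda)\le\alpha\le 1/2$, with fixed $0<\gamma\le1$ and $\lambda>0$, we prove the following as $B\to\infty$.

| $2\gamma+\min\{1,\lambda\}$ | Achieved in polynomial time | NP-hard for every $\varepsilon>0$ |
|---|---|---|
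| $<2$ | $1-1/e-o(1)$ | $1-1/e+\varepsilon$ (by [8]) |
| $=2$ | $\Omega(1)$ | $1-1/e+\varepsilon$ (by [8]) |
| $>2$ | $\Omega(B^{1-2\gamma})$ | $B^{1-2\gamma+\varepsilon}$ |

The last entry is the main result. Small elements make a deterministic knapsack constraint easier, but here the problem is polynomially inapproximable even if no weight ever exceeds $B^{0.51}$. The hard weights are unimodal, and their total variation distance from the uniform distribution on $[0,2]$ is $B^{-\omega(1)}$.

The optimal exponent is also discontinuous in $\lambda$. For $\Delta\le B^{3/4}$, the best ratio is essentially $1-1/e$ over $\alpha\ge\exp(-B^{0.49})$, and essentially $B^{-1/2}$ over $\alpha\ge\exp(-B^{0.51})$. The hard instances use a very small $\alpha$, and the first two rows show that they must.

We also revisit the uniform setting of [18]. For fixed $\alpha\le1/2$ and $B\to\infty$, the worst-case ratio of the GGA and the GGMA, guided by the Chebyshev surrogate, tends to $1-e^{-1/(1+s)}$, where $s=\sqrt{(1-\alpha)/(3\alpha)}$. This is $\Theta(\sqrt\alpha)$, so the two guarantees quoted above do not hold in general.

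Sections 2 and 3 describe the problem and the algorithms. Section 4 treats the GGA and the GGMA. Section 5 proves the lower bound for all polynomial-time algorithms, and Section 6 matches it. Section 7 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Definition

Let $V$ be a set of $n$ elements, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, given by a value oracle. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. The elements have independent random weights with
$$E[w_i]=1,\qquad 0\le w_i\le\Delta,\qquad\text{where }1\le\Delta\le B.$$
Let $W(S)=\sum_{i\in S}w_i$. Given $0<\alpha\le1/2$, a set $S$ is *feasible* if $\Pr[W(S)>B]\le\alpha$. Throughout, $\ell=\ln(1/\alpha)$.

Let $OPT$ be a feasible set of maximum value. An algorithm has *ratio* $x$ if it returns a feasible set of value at least $xf(OPT)$. Each distribution is given as a finite mixture of uniform distributions on intervals, which may be single points. All input numbers are rationals written in binary.

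For $0<\gamma\le1$ and $\lambda>0$, let $\mathcal C(\gamma,\lambda)$ be the class of instances with $\Delta\le B^\gamma$ and $\ell\le B^\lambda$.

In the *uniform setting* of [18], $w_i$ is uniform on $[1-\delta_i,1+\delta_i]$ with $0\le\delta_i\le1$, so we may take $\Delta=2$. The benchmark in [18] is a best set $OPT_d$ of at most $B$ elements. In this setting $W(S)$ is symmetric about $|S|$ and has positive probability in every neighborhood of $|S|$. Thus $|S|>B$ implies $\Pr[W(S)>B]>1/2$, and therefore $f(OPT)\le f(OPT_d)$.

### 2.2 Surrogates of the Chance Constraint

By the one-sided Chebyshev inequality, a set in the uniform setting is feasible if
$$\Gamma(S):=|S|+s\Big(\sum_{i\in S}\delta_i^2\Big)^{1/2}\le B,\qquad s=\sqrt{\frac{1-\alpha}{3\alpha}}.$$
This is the surrogate used in [18].

For general weights we use the classical effective bandwidth [10, 12], which also underlies the Bernstein approximation of chance constraints [15]. For $\theta>0$, let
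$$c_\theta(i)=\frac1\theta\ln E[e^{\theta w_i}],\qquad c_\theta(S)=\sum_{i\in S}c_\theta(i).$$
Let $c_\infty(i)$ be the essential supremum of $w_i$, and put $\ell/\infty=0$. By Jensen's inequality, $c_\theta(i)$ is non-decreasing in $\theta$ and lies in $[1,\Delta]$. Markov's inequality applied to $e^{\theta W(S)}$ gives the following.

**Observation 1.** If $c_\theta(S)\le B-\ell/\theta$, then $S$ is feasible.

We also need to bound how fast $c_\theta$ grows.

**Observation 2.** For $0<\theta\le\theta'<\infty$, we have $c_{\theta'}(S)\le e^{\Delta(\theta'-\theta)}c_\theta(S)$.

*Proof.* Let $\Lambda_i(\theta)=\theta c_\theta(i)$. The inequality $xe^x\le(1+x)(e^x-1)$ gives $w_ie^{\theta w_i}\le(1/\theta+\Delta)(e^{\theta w_i}-1)$. Hence
$$\Lambda_i'\le(1/\theta+\Delta)(1-e^{-\Lambda_i})\le(1/\theta+\Delta)\Lambda_i,$$
which says that $\frac{d}{d\theta}\ln c_\theta(i)\le\Delta$. ∎

Our converse to Observation 1 uses the following result.

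**Theorem 1** (Berry–Esseen inequality; see [17] for the constant). Let $Z$ be the sum of finitely many independent bounded variables $Z_i$, with $Var[Z]=\sigma^2>0$. Let $\Phi$ be the standard normal distribution function. For every real $x$,
$$\big|\Pr[Z-E[Z]\le x\sigma]-\Phi(x)\big|\le\sigma^{-3}\sum_iE\big|Z_i-E[Z_i]\big|^3.$$

## 3 Algorithms

For a strictly increasing set function $h$ and a budget $b$, the procedure $\mathrm{Greedy}(h,b)$ starts from $S=\emptyset$. It repeatedly examines an unexamined element $v$ that maximizes
$$\frac{f(v\mid S)}{h(S\cup\{v\})-h(S)},$$
and adds $v$ to $S$ if $h(S\cup\{v\})\le b$.

The GGA returns the better of $\mathrm{Greedy}(\Gamma,B)$ and the best feasible singleton. The GGMA, which follows [19], builds the same greedy sequence. It augments each prefix with the element of largest marginal gain that keeps $\Gamma\le B$, and returns the best augmented set. These are the versions called Strategy II in [18], and they are the only versions we consider.

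Our upper bounds come from the *effective-weight greedy algorithm* (EGA), which tries several additive surrogates.

> **Algorithm 1: EGA**
>
> **Input:** $V$, $f$, the weight distributions, $\Delta$, $B$, $\alpha$.
>
> 1. If $n\Delta\le B$, return $V$. Otherwise let $k_0=\lfloor B/\Delta\rfloor$.
> 2. Build $S_0$ by adding an element of largest marginal gain $k_0$ times.
> 3. For $j=1,\dots,k_0$:
>    - Set $\theta_j=\ell/(j\Delta)$.
>    - Compute rationals $h_j(i)$ with $c_{\theta_j}(i)\le h_j(i)\le\min\{\Delta,\,c_{\theta_j}(i)+1/n\}$.
>    - Let $S_j=\mathrm{Greedy}(h_j,B-j\Delta)$, where $h_j(S)=\sum_{i\in S}h_j(i)$.
> 4. Return the best of $S_0,\dots,S_{k_0}$.

The set $S_0$ never exceeds the budget, and the other sets are feasible by Observation 1. Since $k_0<n$, the EGA makes $O(n^3)$ oracle calls. Since $(\ln2)/n\le\theta_j\Delta\le\ell$, the costs can be computed with polynomially many bits of precision. The running time is therefore polynomial.

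## 4 Performance of the GGA and the GGMA

We first define an instance $I_1$ of the uniform setting. It adapts the usual row-and-column example for greedy coverage (see [9]).

Let $B$ be large and $b=\lfloor B\rfloor$. Choose a rational $p$ with
$$\frac1{(1+s)b}<p<\frac1{(1+s)b}+\frac1{b^2}.$$
The elements are subsets of the unit square, and $f$ is the area of their union. There are two kinds:

- $b$ disjoint *columns*, each of width $1/b$ and dispersion $1$;
- $b$ disjoint *rows*, of heights $p,\ p(1-p),\ \dots,\ p(1-p)^{b-1}$ and dispersion $0$.

**Theorem 2.** Fix $0<\alpha\le1/2$. In the uniform setting, the worst-case ratio of both the GGA and the GGMA tends to $1-e^{-1/(1+s)}$ as $B\to\infty$. This holds with respect to both $OPT$ and $OPT_d$.

*Proof.* Every set of at most $k=\lfloor B-s\sqrt B\rfloor$ elements satisfies $\Gamma\le B$, and $k/B\to1$.

The guarantee is essentially Lemma 1 of [18]. If $n\le k$, all elements are selected. Otherwise, nothing is rejected in the first $k$ iterations. Every marginal cost of $\Gamma$ lies in $[1,1+s]$, so each of these iterations gains at least
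$$\frac{\max_vf(v\mid S)}{1+s}\ge\frac{f(OPT_d)-f(S)}{(1+s)B}.$$
Both algorithms therefore return a value of at least $(1-e^{-k/((1+s)B)})f(OPT_d)$.

Now consider $I_1$, and suppose that exactly the first $j<b$ rows have been selected. The next row has gain-to-cost ratio $p(1-p)^j$, and later rows have smaller ratios. Every column has ratio $(1-p)^j/((1+s)b)$, which is also smaller. Hence all $b$ rows are selected, after which nothing fits.

One further element contributes $O(1/b)$. Both algorithms thus return a value of at most
$$1-(1-p)^b+O(1/b)=1-e^{-1/(1+s)}+o(1).$$
Any $k$ columns are feasible, so $f(OPT_d)\ge f(OPT)\ge k/b=1-o(1)$. ∎

The limit is below $1/2$ for every $\alpha\le1/2$, and below $(1-1/e)/2$ for every $\alpha\le0.1$. At $\alpha=10^{-4}$ it is about $0.017$. This contradicts Theorems 4 and 6 in the arXiv version of [18]. Their proofs treat two correction terms, $\zeta$ and $\eta$, as negligible compared with $B$. On $I_1$, both equal $sb$.

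The failure comes from the selection rule. It charges each column the full cost of being the first uncertain element, although the columns would share that cost.

## 5 Performance of Arbitrary Polynomial-Time Algorithms

We encode the independent sets of a graph in a single chance constraint. Since the weights are small, a violation involves many elements, whereas an edge involves only two. We therefore give each element several rare large values, with probabilities that decay exponentially in the value. The likeliest violations then reach a target sum *exactly*. A further penalty limits them to two values that carry information about the graph, and these two must form an edge.

### 5.1 Construction of the Instance

The instance $I_2$ is built from a simple graph $G$ on $[N]=\{1,\dots,N\}$ and integers $t\ge1$ and $r\ge2$. We use the standard device of graph products (see [2]). Let
$$V=[N]^t\times[r],\qquad n=rN^t,\qquad f(S)=|S|.$$
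An element is thus one of $r$ copies of a tuple $x=(x_1,\dots,x_t)$ of vertices.

Let $L=tN$, and identify the *labels* $a\in[L]$ with the pairs $(j,v)\in[t]\times[N]$. An element with tuple $x$ *owns* the label $(j,v)$ if $x_j=v$. It *opposes* this label if $x_j$ is adjacent to $v$. No element both owns and opposes the same label.

Two elements *conflict* if one owns a label that the other opposes. A set is conflict-free exactly when each of its $t$ coordinate projections is independent in $G$.

Set
$$T=4Lr+1,\qquad R=4n,\qquad M=(3nL)^{2r},\qquad q=\frac1{2M(2T)^r},$$
$$\Delta=6LR,\qquad B=R(T-\tfrac12),\qquad\alpha=Mq^{3T+3}.$$
Then $\Delta\le B$ and $\alpha\le1/2$. Each element $i$ has an integer random variable $X_i$ with the following nonzero values.

| Type | Value $y$ | $\Pr[X_i=y]$ |
|---|---|---|
| plain | $4L$ | $q^{3y}$ |
| marked, for each label $a$ that $i$ owns | $4L+2a$ | $q^{3y+1}$ |
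| marked, for each label $a$ that $i$ opposes | $4L-2a+1$ | $q^{3y+1}$ |

With the remaining probability, $X_i=0$. There are at most $L+1$ nonzero values. They are distinct and lie in $[2L+1,6L]$.

Finally, let $U_i$ be uniform on $[0,1]$, with all variables $X_i$ and $U_i$ independent. Define
$$w_i=\begin{cases}RX_iU_i&\text{if }X_i>0,\\ \beta_iU_i&\text{if }X_i=0,\end{cases}\qquad\text{where }\beta_i=\frac{2-R\,E[X_i]}{\Pr[X_i=0]}.$$

### 5.2 Analysis of the Instance

Lemma 1 describes the weights and the feasible sets (proof in Appendix A.1).

**Lemma 1.** The instance $I_2$ has the following properties.

1. Each $w_i$ lies in $[0,\Delta]$ and has expectation one and a non-increasing density. Its total variation distance from the uniform distribution on $[0,2]$ is at most $B^{-6L}$.
2. If $S$ is conflict-free or $|S|<r$, then $\Pr[W(S)>B]\le\alpha$. Otherwise $\Pr[W(S)>B]\ge2\alpha$.

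Feasibility is thus easy to test on $I_2$. The next theorem does not rest on any difficulty in computing probabilities.

**Theorem 3.** Fix $1/2<\gamma\le1$, $\lambda>2-2\gamma$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $B^{1-2\gamma+\varepsilon}$ on all instances of $\mathcal C(\gamma,\lambda)$ with sufficiently large $B$. This holds even if $f(S)=|S|$ and every weight has a non-increasing density and is within total variation distance $B^{-\omega(1)}$ of the uniform distribution on $[0,2]$.

*Proof.* Let $\iota(G)$ denote the independence number of $G$. We use Zuckerman's theorem [20]: for every fixed $\varepsilon'>0$, it is NP-hard to find an independent set of size at least $\iota(G)/N^{1-\varepsilon'}$ in an $N$-vertex graph.

We may assume $\varepsilon<2\gamma-1$. For a large constant integer $D$, let
$$d=\lfloor(1-\gamma)D\rfloor+1,\qquad t=D-2d-1.$$
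Then $d>(1-\gamma)D$, $\;2d+1\le(2-2\gamma)D+3$ and $t-1\ge(2\gamma-1)D-4$. We can therefore fix $D$ so that
$$D-d<\gamma D,\qquad 2d+1<\lambda D,\qquad t-1>(2\gamma-1-\varepsilon)D.\tag{1}$$

Given $G$, build $I_2$ with this $t$ and with $r=N^d$. Since $t$ and $d$ are constants,
$$\Delta=\Theta(N^{D-d}),\qquad B=\Theta(N^D),\qquad\ell\le(3T+3)\ln\frac1q=O(N^{2d+1}\log N).$$
All numbers have polynomially many bits, and the construction takes polynomial time. For large $N$, the inequalities (1) show that $I_2\in\mathcal C(\gamma,\lambda)$ and that $B^{1-2\gamma+\varepsilon}\ge N^{1-t}$. Lemma 1 gives the required properties of the weights.

If $J$ is a maximum independent set, then $J^t\times[r]$ is conflict-free and hence feasible. An algorithm with the stated ratio therefore returns a feasible set $S$ with
$$(|S|/r)^{1/t}\ge\iota(G)/N^{1-1/t}.$$

If $|S|<r$, a single vertex is an independent set of size at least $(|S|/r)^{1/t}$. If $|S|\ge r$, then $S$ is conflict-free by Lemma 1. Its projections $J_1,\dots,J_t$ are independent, and $|S|\le r\prod_j|J_j|$. The largest projection then has size at least $(|S|/r)^{1/t}$.

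In both cases we find an independent set of size at least $\iota(G)/N^{1-1/t}$ in polynomial time. Zuckerman's theorem with $\varepsilon'=1/t$ gives $\mathrm P=\mathrm{NP}$. ∎

## 6 Performance of the EGA

We now show that neither the exponent nor the parameter range in Theorem 3 can be improved.

### 6.1 Analysis of the Approximation Ratio

The first lemma is the standard analysis of the cost-benefit greedy rule [11, 14] (proof in Appendix A.2).

**Lemma 2.** Let $h$ be additive with $0<h(i)\le\Delta$ for all $i$. Let $O\subseteq V$ be nonempty, and let $0\le x\le1$ satisfy $x\,h(O)\le b-\Delta$. Then $\mathrm{Greedy}(h,b)$ returns a set of value at least $(1-1/e)\,x\,f(O)$.

The second lemma is a converse to Observation 1 (proof in Appendix A.3). It uses exponential tilting followed by a normal approximation, a classical method in large deviations [1].

**Lemma 3.** Let $O$ be a nonempty feasible set. Let $K$ satisfy $\max\{|O|,\Delta\}\le K\le\max\{|O|,B\}$, and let $\rho=\sqrt{\Delta/K}$. Then there is a $\theta\in(0,\infty]$ for which at least one of the following holds.

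- **(a)** $B-\ell/\theta\ge(1-9\rho)\max\{c_\theta(O),K\}$.
- **(b)** $\theta<\infty$, $\;c_\theta(O)<K$, $\;\ell/\theta\le B+8\rho K$, and $\theta K\ge(B-K)/\Delta$.

**Theorem 4.** Let
$$\xi=\frac\Delta B+\frac{\Delta^2\min\{B,\ell\}}{B^2}.$$
On every instance of the problem in Section 2.1, the ratio of the EGA is at least each of the following:

1. $(1-1/e)(1-17\sqrt\xi)$;
2. $\min\{1,B/\Delta^2\}/2000$;
3. $e^{-195\Delta^2\ell/B^2}/1000$, provided that $B\ge576\Delta$.

*Proof.* We may assume $n\Delta>B$. All sets of size $k_0$ are feasible and $f$ is monotone. Hence there is an optimal set $O$ of size $k\ge k_0\ge B/(2\Delta)$.

We first show that whenever alternative (a) of Lemma 3 holds for $O$,
$$\text{the ratio is at least }(1-1/e)(1-12\rho).\tag{2}$$
We may assume $\rho<1/12$. Put $C=\max\{c_\theta(O),K\}$, so that $1\le\Delta\le\rho^2C$. Let $j=\max\{1,\lceil\ell/(\theta\Delta)\rceil\}$. Then $j\Delta\le\ell/\theta+\Delta$, and so
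$$(B-j\Delta)-\Delta\ge(1-9\rho)C-2\Delta\ge(1-11\rho)C>0.$$
In particular, $j\le k_0$. Since $\theta_j\le\theta$, we also have $h_j(O)\le C+1\le(1+\rho^2)C$. As $(1-12\rho)(1+\rho^2)\le1-11\rho$, Lemma 2 applies to $S_j$ with $x=1-12\rho$. This proves (2).

*Bound 1.* We may assume $17\sqrt\xi<1$. Let
$$K_0=\frac{B^2}{2B+\Delta\ell}\le\frac B2,\qquad K=\max\{k,K_0\}.$$
Then
$$\rho^2=\frac\Delta K\le\min\Big\{\frac{2\Delta^2}B,\ \frac{2\Delta}B+\frac{\Delta^2\ell}{B^2}\Big\}\le2\xi<1,$$
so Lemma 3 applies.

Suppose that (b) holds. Then $k\le c_\theta(O)<K$, so $K=K_0$. This gives $\Delta\ell K=B^2-2BK\le(B-K)^2$, and therefore
$$\frac\ell\theta\le\frac{\Delta\ell K}{B-K}\le B-K.$$
Thus (a) holds in this case too. The bound follows from (2), since $12\sqrt2<17$.

*Bound 2.* If $k\ge576\Delta$, apply Lemma 3 with $K=k$. Alternative (b) is impossible because $c_\theta(O)\ge k$. Since $\rho\le1/24$, (2) gives a ratio of at least $(1-1/e)/2$.

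If $k<576\Delta$, then $k_0/k\ge B/(1152\Delta^2)$. The classical greedy bound [14] gives
$$f(S_0)\ge(1-e^{-k_0/k})f(O)\ge(1-1/e)\frac{k_0}kf(O)\ge\frac{B}{2000\Delta^2}f(O).$$

*Bound 3.* The case $k\ge576\Delta$ was settled above. Otherwise, apply Lemma 3 with $K=576\Delta\le B$, so that $\rho=1/24$. If (a) holds, (2) suffices.

If (b) holds, then $\theta\ge\ell/(B+192\Delta)$. Take $j=k_0-2$, so that $B-3\Delta<j\Delta\le B-2\Delta$. Then
$$\theta_j-\theta\le\frac{195\Delta\ell}{(B-3\Delta)(B+192\Delta)}\le\frac{195\Delta\ell}{B^2}.$$
By Observation 2, or by monotonicity if $\theta_j\le\theta$,
$$h_j(O)\le e^{195\Delta^2\ell/B^2}K+1\le577\Delta\,e^{195\Delta^2\ell/B^2}.$$
The budget of $S_j$ is at least $2\Delta$. Lemma 2 with $x=e^{-195\Delta^2\ell/B^2}/577$ completes the proof. ∎

In the uniform setting, $\xi\le6/B$. The EGA then has ratio at least $(1-1/e)(1-42/\sqrt B)$ with respect to $OPT$, for every $\alpha\le1/2$. We have not optimized the constants.

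### 6.2 Location of the Threshold

**Theorem 5.** Assume $\mathrm P\ne\mathrm{NP}$. Fix $0<\gamma\le1$ and $\lambda>0$, and let $\tau=2\gamma+\min\{1,\lambda\}$. For polynomial-time algorithms on $\mathcal C(\gamma,\lambda)$, as $B\to\infty$, the following hold.

1. If $\tau<2$, the ratio $1-1/e-o(1)$ is achievable, and no constant ratio above $1-1/e$ is.
2. If $\tau=2$, a positive constant ratio is achievable, and no constant ratio above $1-1/e$ is.
3. If $\tau>2$, the ratio $B^{1-2\gamma}/2000$ is achievable, and $B^{1-2\gamma+\varepsilon}$ is not, for any fixed $\varepsilon>0$.

*Proof.* If $\tau<2$, then $\gamma<1$ and $\xi\le B^{\gamma-1}+B^{\tau-2}\to0$. Bound 1 of Theorem 4 applies.

If $\tau=2$ and $\lambda\ge1$, then $\gamma=1/2$, and Bound 2 is constant. If $\tau=2$ and $\lambda<1$, then $\gamma<1$ and $\Delta^2\ell\le B^2$. In that case Bound 3 is at least a positive constant for large $B$.

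Unless $\mathrm P=\mathrm{NP}$, maximum $k$-coverage has no polynomial-time algorithm with a constant ratio above $1-1/e$ [8]. This problem is the special case $w_i\equiv1$, $B=k$, $\alpha=1/2$, which lies in every class $\mathcal C(\gamma,\lambda)$. Instances with bounded $k$ can be solved by enumeration, so the hardness persists for large $B$.

Finally, $\tau>2$ is equivalent to $\gamma>1/2$ and $\lambda>2-2\gamma$. The last claim follows from Bound 2 and Theorem 3. ∎

## 7 Conclusion

We studied chance-constrained monotone submodular maximization with independent mean-one weights in $[0,\Delta]$ and $\alpha\le1/2$. At the level of polynomial exponents, and assuming $\mathrm P\ne\mathrm{NP}$, constant ratios are lost exactly when $\Delta$ exceeds $\sqrt B$ and $\ln(1/\alpha)$ exceeds $(B/\Delta)^2$. Beyond that point the best ratio has the same exponent as $B/\Delta^2$. A single greedy algorithm attains the optimal exponent in every regime. In the uniform setting with fixed $\alpha$, selection by the marginal Chebyshev surrogate has an asymptotic ratio of only $\Theta(\sqrt\alpha)$.

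Two questions remain open. We have not determined the best constant on the threshold itself. Our hard distributions also have a growing number of mixture components, and we do not know whether a bounded number suffices.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**The weights.** We have $1/q\ge(3nL)^4$, and each nonzero value of $X_i$ has probability at most $q^{6L+4}$. The listed probabilities therefore sum to less than one, and
$$2\Pr[X_i>0]\le R\,E[X_i]\le4n\cdot6L\cdot2L\cdot q^{6L+4}\le q^{6L}.$$
It follows that $2-q^{6L}\le\beta_i\le2$.

Thus $w_i$ is a mixture of uniform distributions on intervals $[0,y]$ with $0<y\le\Delta$, and its density is non-increasing. By the choice of $\beta_i$,
$$E[w_i]=\tfrac12\big(R\,E[X_i]+\beta_i\Pr[X_i=0]\big)=1.$$
Its total variation distance from the uniform distribution on $[0,2]$ is at most $\Pr[X_i>0]+1-\beta_i/2\le q^{6L}$. Since $B=16nLr+2n\le18n^2L\le1/q$, this is at most $B^{-6L}$.

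**Patterns.** A *pattern in $S$* chooses at most $2r$ distinct elements of $S$ and assigns to each one of its nonzero values. It *occurs* if the chosen variables $X_i$ take these values. There are at most $(1+n(L+1))^{2r}\le M$ patterns. A pattern with total value $Y$ and $z$ marked values occurs with probability exactly $q^{3Y+z}$.

If $\sum_{i\in S}X_i\le T-1$, then $W(S)\le R(T-1)+2n=B$. A violation therefore implies $\sum_{i\in S}X_i\ge T$.

In that case, some pattern with $Y\ge T$ occurs. If at most $2r$ of the variables are nonzero, take all of them. Otherwise take any $2r$ nonzero ones, whose total is at least $2r(2L+1)\ge T$.

**Likely patterns contain a conflict.** Consider a pattern with $Y\ge T$ and $3Y+z\le3T+2$. Then $Y=T$ and $z\le2$.

Write each of its values as $4L$ plus an *offset*. The offset is $0$ for a plain value, $2a$ for an owned label $a$, and $1-2a$ for an opposed label $a$. Since $z\le2$, the offsets sum to a number in $[2-4L,4L]$. This number is congruent to $T\equiv1\pmod{4L}$, so it equals $1$. Consequently, the pattern has exactly $r$ elements.

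The sum of the offsets is odd, so exactly one offset has the form $1-2a$. That offset is negative, so there is a second marked value, whose offset must be $2a$. Hence one element of the pattern opposes $a$ and another owns it. These two elements conflict.

**Feasible sets.** Suppose that $S$ is conflict-free or that $|S|<r$. By the previous step, every pattern in $S$ with $Y\ge T$ has $3Y+z\ge3T+3$. The union bound gives
$$\Pr[W(S)>B]\le Mq^{3T+3}=\alpha.$$

**Infeasible sets.** Suppose that $|S|\ge r$ and that two elements of $S$ conflict on a label $a$. Assign them the values $4L+2a$ and $4L-2a+1$, and assign $4L$ to $r-2$ further elements of $S$. This pattern has $Y=T$ and $z=2$.

If it occurs, and $U_i>1-1/(2T)$ for each of its $r$ elements, then $W(S)>RT(1-1/(2T))=B$. Therefore
$$\Pr[W(S)>B]\ge q^{3T+2}(2T)^{-r}=2Mq^{3T+3}=2\alpha.\qquad∎$$

### A.2 Proof of Lemma 2

If no element is rejected, the output is $V$ and the claim holds. Otherwise, consider a step before the first rejection. The chosen element $v$ has the best ratio among all elements outside the current set $S$. By monotonicity and submodularity,
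$$f(O)-f(S)\le\sum_{i\in O\setminus S}f(i\mid S)\le h(O)\,\frac{f(v\mid S)}{h(v)}.$$
Adding $v$ therefore multiplies $\max\{0,f(O)-f(S)\}$ by at most $e^{-h(v)/h(O)}$.

At the first rejection, $h(S)>b-\Delta\ge x\,h(O)$. Hence $f(S)\ge(1-e^{-x})f(O)$, and later steps cannot decrease the value. Concavity gives $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$. ∎

### A.3 Proof of Lemma 3

Write $W=W(O)$ and $k=|O|$. Let $u=\sqrt{K\Delta}=\rho K$, so that $\Delta\le u\le K$.

We have $E[W]=k$ and $Var[W]\le k\Delta\le u^2$. If $k>B+u$, the one-sided Chebyshev inequality would give $\Pr[W\le B]<1/2$, which contradicts feasibility. Hence $k\le B+u$, and so $K\le B+u$. Put $m=B+4u$. Then
$$m-K\ge3u.\tag{3}$$

Suppose first that $c_\infty(O)\le m$. Then $C=\max\{c_\infty(O),K\}$ satisfies $C\le B+4\rho K\le B+4\rho C$, and (a) holds with $\theta=\infty$. From now on, assume $c_\infty(O)>m$.

**Choice of $\theta$.** Let $\Lambda(x)=\ln E[e^{xW}]$. Under the tilted measure with density $e^{xW-\Lambda(x)}$, the weights remain independent and in $[0,\Delta]$. Their sum has mean $\Lambda'(x)$ and variance $\Lambda''(x)$. Since $w_i^2\le\Delta w_i$,
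$$\Lambda''(x)\le\Delta\Lambda'(x).\tag{4}$$

The function $\Lambda'$ is continuous, with $\Lambda'(0)=k<m$ and $\Lambda'(x)\to c_\infty(O)>m$ as $x\to\infty$. Choose $\theta\in(0,\infty)$ with $\Lambda'(\theta)=m$. Integrating (4) over $[0,\theta]$ gives
$$\Lambda(\theta)\ge\frac{m-k}\Delta\ge\frac{m-K}\Delta.\tag{5}$$

**A short interval above the budget.** Let $Q$ be the tilted measure at $\theta$, and let $\sigma^2=\Lambda''(\theta)$. By (4), $\sigma^2\le\Delta m=u^2m/K$. We claim that
$$p:=Q\big[\,|W-m|<4u\,\big]\ge\tfrac13\sqrt{K/m}.\tag{6}$$

If $\sigma\le3u$, Chebyshev's inequality gives $p\ge7/16$, which suffices because $K<m$.

If $\sigma>3u$, apply Theorem 1 under $Q$. Each weight is within $\Delta$ of its mean, so the error term is at most $\Delta/\sigma\le u/\sigma$. By concavity and $\Phi(4/3)>0.9$, we have $2\Phi(x)-1\ge0.6x$ for $0\le x\le4/3$. Hence
$$p\ge0.6\cdot\frac{4u}\sigma-\frac{2u}\sigma=\frac{0.4\,u}\sigma\ge0.4\sqrt{K/m}.$$
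This proves (6).

Using (6), then (3) together with $u\le K$, and finally (5), we obtain
$$\ln\frac1p\le\ln3+\frac{m-K}{2K}\le\frac{m-K}u\le\frac\Delta u\,\Lambda(\theta)=\rho\,\Lambda(\theta).\tag{7}$$

**Return to the original measure.** On the event in (6), we have $B<W<B+8u$. Since $O$ is feasible,
$$e^{-\ell}\ge\Pr[W>B]\ge p\,e^{\Lambda(\theta)-\theta(B+8u)}.$$
Take logarithms, apply (7) and divide by $\theta$. As $\Lambda(\theta)=\theta c_\theta(O)$, this yields
$$B-\frac\ell\theta\ge(1-\rho)\,c_\theta(O)-8\rho K.\tag{8}$$

If $c_\theta(O)\ge K$, then (8) gives (a). Otherwise $c_\theta(O)<K$. In that case (8) gives $\ell/\theta\le B+8\rho K$, and (5) gives $\theta K>\Lambda(\theta)\ge(B-K)/\Delta$. This is (b). ∎
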